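# Minimax Regret for Adversarial Stochastic Shortest Path via Tilted Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the stochastic shortest path (SSP) problem with adversarial costs and unknown transition, up to logarithmic factors and lower-order terms. Consider $S$ states, $A$ actions, $K$ episodes, diameter $D$, and an optimal policy with hitting time $T_\star\ge D$. Our efficient algorithm has regret $\tilde O(\sqrt{DT_\star K}+D\sqrt{SAK})$ under full information and $\tilde O(\sqrt{SADT_\star K})$ under bandit feedback. Both bounds hold with high probability against an adaptive adversary, and both match known lower bounds. A policy optimization version pays an additional $\tilde O(D\sqrt{T_\star K})$ and improves both adversarial guarantees of Chen, Luo, and Rosenberg (2022).

Our main tool is a transition estimator that we call *tilted counts*. It weights each trajectory by the quantity whose mean is to be predicted, which makes the cumulative prediction error, in one chosen direction, polylogarithmic in $K$.

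## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner repeatedly travels from an initial state to a goal and tries to pay as little as possible on the way. Episodes have no fixed length, so the cheapest policy may be much slower than the fastest one. Three time scales therefore matter: the diameter $D$, the hitting time $T_\star$ of the optimal policy from the initial state, and its worst hitting time $T_{\max}$ over all states.

With adversarial costs and unknown transition, the optimal regret has remained open. The best upper bounds, due to Chen and Luo (2021), exceed the lower bounds by at least $\sqrt S$ under full information and by $S\sqrt A$ under bandit feedback. Chen et al. (2022) brought policy optimization (PO) to this problem with weaker guarantees, and asked whether the difference can be removed. Recent work settles the finite-horizon case for oblivious adversaries (Li and Tsuchiya, 2026b; M. Zhang, 2026). However, unrolling an SSP instance into $\tilde O(T_{\max})$ layers turns those results into a bound of order $\sqrt{SAT_{\max}^3K}$.

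We close the gap to the lower bounds under both types of feedback.

- In Section 3, we introduce tilted counts and an algorithm template built on them. The template keeps one weight per state-action pair in each of logarithmically many layers, and turns the weights into a policy by linear programming.
- In Section 4, we obtain the minimax rates for adversarial costs. We also analyze a PO version, which samples actions in proportion to the weights. Under bandit feedback it is minimax optimal whenever $D\le SA$.
- In Section 5, we deduce the minimax rates for stochastic adversaries, removing the $\sqrt S$ gap left by Chen and Luo (2021) and Chen et al. (2022).

The table lists leading terms for adversarial costs, without logarithmic factors.

| | Full information | Bandit feedback |
|---|---|---|
| Chen and Luo (2021) | $\sqrt{S^2ADT_\star K}$ | $\sqrt{S^3A^2DT_\star K}$ |
| Chen et al. (2022), PO | $T_\star\sqrt{DK}+\sqrt{S^2ADT_\star K}$ | $\sqrt{S^2AT_{\max}^5K}$ |
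| Unrolling, oblivious costs | $\sqrt{SAT_{\max}^3K}$ | $\sqrt{SAT_{\max}^3K}$ |
| **Theorem 5**, PO | $D\sqrt{T_\star K}+D\sqrt{SAK}$ | $\sqrt{SADT_\star K}+D\sqrt{T_\star K}$ |
| **Theorem 4** | $\sqrt{DT_\star K}+D\sqrt{SAK}$ | $\sqrt{SADT_\star K}$ |
| Lower bound | $\sqrt{DT_\star K}+D\sqrt{SAK}$ | $\sqrt{SADT_\star K}$ |

The lower bounds combine Chen et al. (2021) and Cohen et al. (2020); see Chen and Luo (2021, Table 1).

**Other Techniques.** We rely on several existing ideas. The layers are the stacked discounted approximation of Chen et al. (2022). We control the learner's variance with a geometric form of the skewed occupancy measure of Chen et al. (2021), which resembles the dilation of Luo et al. (2021). Adding temporal-difference errors to the loss, with a regularizer that mixes entropy and log-barrier, is due to Li and Tsuchiya (2026b) and M. Zhang (2026).

Our linear program is a constrained-to-unconstrained reduction in the spirit of Cutkosky and Orabona (2018). Our loss estimator is doubly robust (Dudík et al., 2011), with a control variate chosen as in defensive forecasting (Vovk et al., 2005). The bonus paid when an importance weight sets a new record follows Agarwal et al. (2017), Lee et al. (2020), and Foster et al. (2020). Rarely visited states are treated as in R-max (Brafman and Tennenholtz, 2002).

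**Related Work.** Adversarial SSP was introduced by Rosenberg and Mansour (2021) and solved for known transition by Chen et al. (2021). When costs are drawn afresh at every visit, the minimax rate is already known (Cohen et al., 2021; Tarbouriech et al., 2021), and we do not revisit that setting.

For finite horizons, the optimal dependence on $S$ was reached by Tiapkin et al. (2025) under full information and by Kulkarni et al. (2026) under bandit feedback. Schlisselberg et al. (2026) and Levy et al. (2026) improved the dependence on the horizon, and Li and Tsuchiya (2026b) and M. Zhang (2026) made it optimal. These bandit algorithms evaluate a policy using several episodes, whereas we form each loss estimate immediately.

Biasing a likelihood by a value goes back to Kumar and Becker (1982), and a joint guarantee on value and estimation error appears in T. Zhang (2022). Lemma 2 is a guarantee of this kind. Its estimator has a closed form and needs only the realized value of an adversarially chosen function.

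## 2 Preliminaries

An SSP instance has a set $\mathcal S$ of $S$ states, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, a set of $A$ actions, and unknown next-state distributions $P_{s,a}$ on $\mathcal S\cup\{g\}$. Each of $K$ episodes starts at $s_{\rm init}$ and ends at $g$.

**Proper Policies.** A stationary policy $\pi$ is proper if it reaches $g$ almost surely from every state. We write $T^\pi(s)$ for its expected number of steps from $s$, and $V^{\pi,c}(s)$ for its expected total cost under a cost function $c$.

**Adversarial Environments.** Before episode $k$, the adversary picks costs $c_k(s,a)\in[0,1]$, knowing the entire past. After the episode, the learner sees all of $c_k$ (full information) or only its values on visited pairs (bandit feedback). Define
$$R_K(\pi)=(\text{total cost paid by the learner})-\sum_{k=1}^K V^{\pi,c_k}(s_{\rm init}).$$
The regret is $R_K=R_K(\pi^\star)$, where $\pi^\star$ minimizes $\sum_kV^{\pi,c_k}(s)$ over proper policies for every $s$.

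**Stochastic Environments.** A stochastic adversary draws the functions $c_k$ i.i.d. with mean $c$. Here $\pi^\star$ is optimal for $c$, and $R_K$ is the learner's total cost minus $KV^{\pi^\star,c}(s_{\rm init})$.

**Key Parameters and Notations.** As in earlier work, the learner knows integer upper bounds
$$D\ge\max_s\min_\pi T^\pi(s),\qquad T_\star\ge T^{\pi^\star}(s_{\rm init}),\qquad T_{\max}\ge\max_sT^{\pi^\star}(s).$$
We take $D\le T_\star\le T_{\max}$. Raising $T_\star$ to $D$ adds only $D\sqrt{SAK}$ to Theorem 4, a term that is also a lower bound. The learner need not know a fast policy.

The expectation $\mathbb E_k$ conditions on $c_k$ and on everything before episode $k$. Quantities determined by this information are *predictable*. The notation $\tilde O$ hides powers of $\ln(2SAT_{\max}K/\delta)$, where $\delta\in(0,1)$ is the failure probability.

## 3 Tilted Counts and Algorithm Template

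Let $\iota$ be the least positive integer with $2^\iota\ge(2ZLK/\delta)^4$, where $H=\iota$, $Z=SAH$, and $L=4T_{\max}\iota^2$. Then $12\le\iota=\tilde O(1)$. Set
$$\gamma=1-\frac1{2T_{\max}},\quad c_f=8D\iota,\quad \alpha=\frac{c_f}{L}\le\frac12,\quad N_0=256SL^2\iota,\quad \Lambda=9S^2AL\iota .$$

**Layers and Runs.** Following Chen et al. (2022), the learner carries a counter $h$. It starts each episode at $1$ and increases by one with probability $1-\gamma$ after each step. We call $v=(s,h)$ a *node*. For $h\le H$ we call $z=(s,h,a)$ a *pair*, so there are $Z$ pairs. We write $c_k(z)=c_k(s,a)$. For a transition function $P'$, we write $P'_zU$ for the mean of a function $U$ at the node (or goal) that follows $z$.

Each episode begins with a *run* from $v_1=(s_{\rm init},1)$. A state is *known* if each of its actions was played at least $N_0$ times in earlier runs. A node $(s,h)$ and its pairs are *open* if $s$ is known and $h\le H$.

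- At an open node, the policy $\pi_k$ either *quits*, which ends the run, or plays an action, which is a *regular step*.
- At an unknown state with $h\le H$, the learner plays a least-played action once (a *probe*), and the run ends.
- The run also ends at $g$, in layer $H+1$, or after $L$ steps.

If the goal has not been reached, the *escape routine* of Appendix A completes the episode. We denote the regular steps by $z_1,\dots,z_J$ and their nodes by $v_1,\dots,v_{J+1}$. Sums over $z$ and inner products range over the pairs open in the current episode, unless stated otherwise.

**Definition 1 (Tilted counts).** Let $\omega_k\in\{0\}\cup[\frac1{2L},ZK]$ be a predictable *weight*. Let $\varphi_k$ be a predictable function from runs to $[-\frac12,\frac12]$, the *tilt*. Start from $W_1\equiv1$. After observing run $\tau_k$, set
$$W_{k+1}(s,a,s')=W_k(s,a,s')+\omega_k\big(1+\varphi_k(\tau_k)\big)\cdot\#\{\text{transitions }(s,a,s')\text{ in }\tau_k\}.$$
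The estimate for episode $k$ is $P'_{k,s,a}(s')\propto W_k(s,a,s')$.

Let $p_k$ and $p'_k$ be the laws of run $k$ under $P$ and $P'_k$. Let $\mathbb E'_k$ be expectation under $p'_k$, and let $\mathrm{Hel}_k^2=\sum_\tau(\sqrt{p_k(\tau)}-\sqrt{p'_k(\tau)})^2$.

**Lemma 2.** With probability at least $1-\iota2^{-\iota}$,
$$\sum_{k=1}^K\omega_k\Big(\mathbb E_k\varphi_k-\mathbb E'_k\varphi_k+\tfrac12\mathrm{Hel}_k^2\Big)\le\Lambda\max_k\omega_k .$$

*Proof.* Let $\rho=\max_k\omega_k$. We may assume $\rho>0$, so $\rho L\ge\frac12$.

We first bound a weighted log-likelihood ratio on every sample path. Fix $(s,a)$ and drop it from the notation. Let $\Delta_k=W_{k+1}-W_k$, so that $\|\Delta_k\|_1\le\frac32\rho L$. Let $P^\circ$ be $P$ mixed with the uniform distribution at weight $\frac1{2K}$. Then
$$\begin{aligned}
\textstyle\sum_k\langle\Delta_k,\ln (P/P^\circ)\rangle&\le\tfrac32\rho L,\\
\textstyle\sum_k\langle\Delta_k,\ln(P^\circ/P'_{k+1})\rangle&\le-\textstyle\sum_{s'}\ln P^\circ(s')\le2S\iota,\\
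\textstyle\sum_k\langle\Delta_k,\ln(P'_{k+1}/P'_k)\rangle&\le\tfrac32\rho L\textstyle\sum_{s'}\ln W_{K+1}(s')\le3S\rho L\iota .
\end{aligned}$$
The first line uses $\ln(P/P^\circ)\le1/K$. The second is the be-the-leader inequality (Kalai and Vempala, 2005), since $P'_{k+1}$ maximizes $\langle W_{k+1},\ln Q\rangle$ over distributions $Q$. The third uses $P'_{k+1}/P'_k\le W_{k+1}/W_k$ and telescopes.

The policy and the counter cancel in $p_k/p'_k$. Summing over $(s,a)$ therefore gives
$$\sum_k\omega_k(1+\varphi_k(\tau_k))\ln\frac{p_k(\tau_k)}{p'_k(\tau_k)}\le8S^2AL\iota\rho.\tag{1}$$

Next, for $j\in[0,\frac12]$ and $x\ge0$, concavity gives
$$x^{j}\le1+2j(\sqrt x-1)=1+j(x-1)-j(\sqrt x-1)^2 .$$
Fix $\bar\rho>0$ and let $\bar\omega_k=\omega_k\mathbb 1\{\omega_k\le\bar\rho\}/(3\bar\rho)$. Apply this inequality with $j=\bar\omega_k(1+\varphi_k(\tau))$ and $x=p'_k(\tau)/p_k(\tau)$, multiply by $p_k(\tau)$, and sum over $\tau$. Runs with $p_k(\tau)=0$ contribute zero to both sides. We get
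$$\mathbb E_k\Big[(p'_k/p_k)^{\bar\omega_k(1+\varphi_k)}\Big]\le\exp\Big(-\bar\omega_k\big(\mathbb E_k\varphi_k-\mathbb E'_k\varphi_k+\tfrac12\mathrm{Hel}_k^2\big)\Big).$$
Markov's inequality for the resulting supermartingale shows the following with probability at least $1-e^{-\iota}$: if $\rho\le\bar\rho$, the sum in the lemma exceeds the left side of (1) by at most $3\bar\rho\iota$. Take a union bound over a dyadic grid of at most $\iota$ values of $\bar\rho$, and use the one in $[\rho,2\rho)$. ∎

**Planning.** Let $\kappa=1+\lambda$ for some $0<\lambda\le\frac1{2L}$, and define the dilated visit count
$$n_k(z)=\sum_{t\le J}\kappa^{t-1}\mathbb 1\{z_t=z\}.$$
The algorithm maintains weights $y_k(z)>0$ and a tilted estimate $\hat P_k$, with expectation $\hat{\mathbb E}_k$.

The pairs at each open node are partitioned into *blocks*. The policy chooses a block $b$ or quits, and within $b$ it draws $z$ in proportion to $y_k(z)$. Let $y_k(b)=\sum_{z\in b}y_k(z)$, and let $\hat P_{k,b}$ be the $y_k$-weighted average of $\hat P_{k,z}$ over $b$. We consider two versions, indexed by $p$.

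- **Full planning** ($p=1$): every pair is its own block.
- **Policy optimization** ($p=2$): each node has a single block. Actions are drawn with probability proportional to $y_k(s,h,a)$, and planning only decides when to quit.

Let $\underline U(h)=-c_f(H+1-h)/H$. Fix the boundary values $U(g)=0$, $U(s,H+1)=c_f$, and $U(s,h)=\underline U(h)$ for unknown $s$ and $h\le H$. Over values $U(v)$ at open nodes and *prices* $m(b)\in[-2\alpha,2]$, solve
$$\max\; U(v_1)-\sum_by_k(b)m(b)\quad\text{s.t.}\quad U(v)\le c_f,\quad U(v)\le m(b)+\kappa\hat P_{k,b}U\ \text{ for each block }b\text{ at }v.\tag{2}$$
Let $m_k$ be optimal prices. Given $m_k$, let $U_k$ be the feasible $U$ that maximizes $\sum_vU(v)$.

The constraints at $v$ correspond to quitting and to the blocks. The policy $\pi_k$ chooses among these options in proportion to optimal Lagrange multipliers of (2). If all multipliers at $v$ vanish, it takes any option whose constraint is tight. Finally, for $z\in b$ define
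$$m_k(z)=m_k(b)+\kappa(\hat P_{k,b}-\hat P_{k,z})U_k .$$

**Lemma 3.** These objects are well defined and satisfy the following.

(a) $\underline U(h)\le U_k(s,h)\le c_f$, and $U_k(v)=c_f$ wherever $\pi_k$ may quit.

(b) $U_k(v)\le m_k(z)+\kappa\hat P_{k,z}U_k$ for each open pair $z$ at $v$, with equality if $\pi_k$ may play $z$.

(c) $\langle\hat{\mathbb E}_kn_k-y_k,\ \mu'-m_k\rangle\le3/K$ for every function $\mu'$ from open pairs to $[-2\alpha,2]$.

The proof is in Appendix B. The weights are updated by one-dimensional mirror descent with regularizer $\psi(y)=\frac1\theta(y\ln y-y)-\frac1\eta\ln y$ and Bregman divergence $D_\psi$.

> **Algorithm 1 (Template).** Set $y_1\equiv T_\star/Z$. For $k=1,\dots,K$:
> 1. Compute $\pi_k$, $U_k$, and $m_k$ from (2).
> 2. Execute a run of $\pi_k$, followed by the escape routine if needed.
> 3. For each open pair, form a loss $\ell_k(z)$ and set $y_{k+1}(z)=\arg\min_{y\in[1/(ZK),\,2L]}\{y\,\ell_k(z)+D_\psi(y,y_k(z))\}$. Leave the other weights unchanged.
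> 4. Update the tilted counts.

## 4 Algorithms and Results for Adversarial Environments

**Algorithm.** It remains to choose the losses, tilts, and parameters. Besides $\hat P_k$, we keep a *local* tilted estimate $\tilde P^z_k$ of the whole transition function for each pair $z$. Fix an episode and an open pair $z$, and drop both indices. Write $\tilde P$ for the local estimate and $\tilde{\mathbb E}$ for expectation over the run under it.

- **Control variate.** Let $u=\tilde{\mathbb E}n$ and $r=3\theta n+28\beta n^2$. Under full information, let $\nu=c$. Under bandit feedback, let $\nu$ maximize $(u-y)x-(\tilde{\mathbb E}r)x^2$ over $x\in[0,1]$. Set
$$\mu=\nu+\alpha\,\mathrm{sign}(u-y),\qquad G=\mu-m .$$
- **Bonus.** Let $B=\frac1{4\eta}\max\{0,1-\rho^-y\}$. Here $\rho^-$ is the largest $1/y_j(z)$ over earlier episodes in which $z$ was open, or $0$ if there are none.
- **Loss estimator.** With $\xi=\sum_{t\le J}\kappa^t\mathbb 1\{z_t=z\}(U(v_{t+1})-\hat P_zU)$, set
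$$Y=n(c-\mu)+\xi-r(c^2-\nu^2),\qquad w=Y-\beta Y^2-B,\qquad \ell=G+\frac wy .$$
- **Local tilt.** The estimate $\tilde P$ uses weight $1/y$ (and weight $0$ while $z$ is not open) and tilt $F/(64Lc_f)$, where
$$F=n(c+\tilde d-\mu)-r(c^2-\nu^2),\qquad \tilde d=\kappa(\tilde P_z-\hat P_z)U .$$
- **Global tilt.** The estimate $\hat P$ uses weight $1$ and tilt $f/(96L^2c_f)$, where $f=\langle n,G-\theta G^2\rangle$.
- **Parameter tuning.** Let $\eta_0=1/(512Lc_f\Lambda)$, $\theta=\min\{\eta_0,\sqrt{T_\star/(D^pK)}\}$, and $\beta=16\iota\eta$.
  - Full information: $\eta=\min\{\eta_0,\sqrt{SA/(D^2K)}\}$ and $\lambda=\min\{\eta_0,1/\sqrt{DT_\star K}\}$.
  - Bandit feedback: $\eta=\min\{\eta_0,\sqrt{SA/(DT_\star K)}\}$ and $\lambda=480\beta$.

Under bandit feedback, $c$ appears only multiplied by $n$ or $r$, so only observed costs are used. The moments $\tilde{\mathbb E}n$ and $\tilde{\mathbb E}n^2$ are computed by dynamic programming over $L$ steps. Each update therefore takes polynomial time.

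**Theorem 4.** With full planning, Algorithm 1 ensures with probability at least $1-\delta$ that
$$R_K=\begin{cases}\tilde O\big(\sqrt{DT_\star K}+D\sqrt{SAK}+S^3A^2DT_{\max}^3\big)&\text{under full information,}\\[2pt] \tilde O\big(\sqrt{SADT_\star K}+S^3A^2DT_{\max}^3\big)&\text{under bandit feedback.}\end{cases}$$

**Theorem 5.** With policy optimization, the same bounds hold with an additional term $\tilde O(D\sqrt{T_\star K})$.

The proofs are in Appendix C. The additive term is also smaller than those of Chen et al. (2022), which are $S^4A^2T_{\max}^5$ and $S^{5.5}A^{3.5}T_{\max}^5$.

**Analysis highlights.** Let $q=\mathbb E_kn$, $d=\kappa(P_z-\hat P_z)U$, and $e=c+d-m$. By Lemma 3(b), the regret is roughly $\sum_k\langle q_k-q^\star,e_k\rangle$, where $q^\star$ is the comparator's dilated occupancy measure. Mirror descent instead controls $\sum_k\langle y_k-q^\star,\ell_k\rangle$. Ignoring the correction terms, the two differ through two biases:
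$$\langle q,e\rangle-\langle y,\mathbb E_k\ell\rangle=\langle q-y,\mu-m\rangle,\qquad \mathbb E_k\ell-e=\frac{(q-y)(c+d-\mu)}y .$$
Bounding these by confidence widths would lose a factor of $\sqrt S$ or more. But we need only an upper bound on the sum of each over episodes, and Lemma 2 provides one.

In the first bias, the global tilt replaces $q$ by $\hat{\mathbb E}n$, and the prices make the result essentially nonpositive. In the second, the local tilt replaces $q$ by $u$, and the control variate does the same. Finally, quitting keeps $|U|\le c_f$ even when a single episode's true values are of order $T_{\max}$. This is why learning the transition costs only $D\sqrt{SAK}$.

**Remark 6.** A layered MDP with horizon $\mathsf H$ and $S$ states in total has $D=T_\star=T_{\max}=\mathsf H\le S$. Both versions then have leading term $\tilde O(\mathsf H\sqrt{SAK})$. This extends the rate of Li and Tsuchiya (2026b) and M. Zhang (2026) to adaptive adversaries. For PO with bandit feedback, the earlier leading terms were $\mathsf HS\sqrt{AK}$ (Li and Tsuchiya, 2026a) and $\mathsf H^{7/4}\sqrt{SAK}$ (Levy et al., 2026). The latter method, unlike ours, is model-free and has no additive term.

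## 5 Results for Stochastic Environments

The same algorithm handles stochastic adversaries. The proof is in Appendix D.

**Theorem 7.** Against a stochastic adversary, the bounds of Theorems 4 and 5 hold with probability at least $1-2\delta$.

With full planning, this replaces the term $DS\sqrt{AK}$ of Chen and Luo (2021) and Chen et al. (2022) by $D\sqrt{SAK}$. The lower bounds use stochastic adversaries, so these rates are optimal too.

## 6 Conclusion

Tilted counts give the minimax regret of adversarial SSP with unknown transition under both types of feedback. Three limitations remain. Our PO version has the extra term $D\sqrt{T_\star K}$ and uses a linear program to decide when to quit. The additive term is a large polynomial. Finally, the tuning needs upper bounds on $D$, $T_\star$, and $T_{\max}$.

## Appendix A: Preliminary for Appendix

**Extra Notations.** For open pairs, define
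$$q_k=\mathbb E_kn_k,\qquad d_k(z)=\kappa(P_z-\hat P_{k,z})U_k,\qquad e_k=c_k+d_k-m_k .$$
Then $\mathbb E_k\xi_k(z)=q_k(z)d_k(z)$. We write $P_b$ and $d_k(b)$ for $y_k$-weighted averages over a block. Let $C_k=\sum_{t\le J}c_k(z_t)$ be the cost of the regular steps.

**Ranges.** The tuning gives $\theta,\eta,\beta,\lambda\le1/(100Lc_f)$, so $\kappa^L\le2$. With Lemma 3(a), the following hold for every run:
$$\sum_zn(z)\le2L,\qquad |m|,|G|\le5c_f,\qquad \theta G^2\le\alpha,\qquad r\le\frac n2,\qquad |f|\le12Lc_f,$$
$$|Y|\le2n|c-\nu|+\alpha n+|\xi|\le10Lc_f,\qquad |F|\le10Lc_f.\tag{3}$$
In particular, all tilts are admissible, and the global tilt is at most $\frac1{8L}$ in absolute value.

From any layer, the counter needs at most $2HT_{\max}$ steps in expectation to reach $H+1$. Applying Markov's inequality on $\iota$ consecutive windows of $4HT_{\max}$ steps gives
$$\Pr(\text{the counter is at most }H\text{ after }L\text{ steps})\le2^{-\iota}.\tag{4}$$

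**The Good Event.** Each failure event in Appendices A and C has probability at most $2^{-\iota}$, counting one use of Lemma 2 as $\iota$ events. There are fewer than $(2ZLK)^4$ of them. So with probability at least $1-\delta$ none occurs, and we work on this *good event*. By (4), we may include in it that no run is still at a node with $h\le H$ after $L$ regular steps.

**Lemma 8.** On the good event, $|d_k(z)|\le\alpha$ for all $k$ and all open $z$.

*Proof.* Fix $(s,a)$ and $N\in[N_0,KL]$. Let $\bar P$ be the empirical law of the first $N$ transitions from $(s,a)$ made during runs. By Lemma 15, $\|\bar P-P_{s,a}\|_1\le\frac1{8L}$ except with probability $2^{-\iota}$.

When $(s,a)$ has $N$ samples, the global counts satisfy $\|W_k(s,a,\cdot)/N-\bar P\|_1\le\frac{S+1}N+\frac1{8L}$. Normalizing at most doubles this distance. Hence $\|\hat P_{k,s,a}-P_{s,a}\|_1\le\frac1{2L}$, and $|d_k(z)|\le\kappa c_f/(2L)\le\alpha$. ∎

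**Escape Routine.** The routine keeps its own samples. It calls a state *familiar* once it has tried each action there $N_0$ times, and then freezes that state's empirical transitions $\bar P$. At an unfamiliar state it plays a least-tried action. At familiar states it follows the policy that minimizes the expected time, under $\bar P$, to reach $g$ or an unfamiliar state.

**Lemma 9.** On the good event, $K'\le K$ calls to the routine take at most $c_fK'+(c_f+1)SAN_0$ steps in total.

*Proof.* At most $SAN_0$ steps are taken at unfamiliar states. The other steps form at most $K'+SAN_0$ segments, each following one fixed policy until it hits its target set. By Lemma 15, all frozen rows have $\ell_1$ error at most $\frac1{8L}\le\frac1{4D}$.

Let $T\le D$ be the optimal true time to the target set. Along its optimal policy, $T=1+PT$, so $2T\ge1+\bar P(2T)$. The optimal empirical time thus satisfies $\bar T\le2T\le2D$. Along the policy played, $\bar T=1+\bar P\bar T$, so $2\bar T\ge1+P(2\bar T)$. Its true expected time is therefore at most $4D$ from every state. As in (4), a segment exceeds $8D\iota=c_f$ steps with probability at most $2^{-\iota}$. ∎

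## Appendix B: Omitted Details for Section 3

**Proof of Lemma 3.** Drop the index $k$. Suppose $U(g)=0$ and $U\ge\underline U$ on all nodes. For any transition function $P'$ and any pair $z$ in layer $h$,
$$\kappa P'_zU\ge\kappa\big(\gamma\underline U(h)+(1-\gamma)\underline U(h+1)\big)=\kappa\big(\underline U(h)+2\iota\alpha\big)\ge\underline U(h)+2\alpha,\tag{5}$$
where we used $\lambda c_f\le\alpha/2$. So setting $U=\underline U$ on open nodes is feasible for all prices. The objective is bounded above, so (2) has optimal primal and dual solutions.

For fixed prices, the feasible set is closed, bounded above, and closed under pointwise maximum. Hence $U_k$ is its pointwise largest element. It follows that $U_k\ge\underline U$ and that $(U_k,m_k)$ is optimal. Each open node has a tight constraint, since otherwise its value could be raised.

By complementary slackness, $\pi_k$ uses only options with tight constraints. Moreover, $m(z)+\kappa\hat P_zU=m(b)+\kappa\hat P_bU$ for $z\in b$. This proves (a) and (b).

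For (c), let $x(b)$ be the multiplier of block $b$, and let $x(v)$ be the sum of all multipliers at $v$. Optimality of the Lagrangian in $U$ and $m$ gives
$$x(v)=\mathbb 1\{v=v_1\}+\kappa\sum_bx(b)\hat P_b(v),\qquad (x(b)-y(b))(j-m(b))\le0\quad\text{for all }j\in[-2\alpha,2].\tag{6}$$
Let $Q$ be the substochastic matrix of $\pi_k$ on open nodes under $\hat P$. By (4), $\|(\kappa Q)^L\|_\infty\le2^{1-\iota}$. The first equation in (6) therefore has a unique solution, and for a block $b$ at $v$,
$$x(b)=\sum_{t\ge0}(\kappa Q)^t(v_1,v)\,\pi_k(b\mid v),$$
with $x=0$ if $v_1$ is not open. The terms with $t<L$ sum to $\hat{\mathbb E}n(b)$, where $n(b)=\sum_{z\in b}n(z)$. Hence
$$\sum_b|x(b)-\hat{\mathbb E}n(b)|\le8L2^{-\iota}\le1/K .$$

Within a block, $\hat{\mathbb E}n(z)$ is proportional to $y(z)$, and the $y$-weighted average of $m(z)$ is $m(b)$. The left side of (c) thus equals $\sum_b(\hat{\mathbb E}n(b)-y(b))(\mu'(b)-m(b))$, where $\mu'(b)\in[-2\alpha,2]$ is the weighted average of $\mu'$. Now apply (6) and $|\mu'(b)-m(b)|\le3$. ∎

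## Appendix C: Omitted Details for Section 4

### C.1 A General Regret Bound

**Theorem 10.** On the good event, the following holds for every stationary $\pi$ with $T^\pi(s_{\rm init})\le T_\star$ and $\max_sT^\pi(s)\le T_{\max}$. With $M=\max_s\sum_kV^{\pi,c_k}(s)$,
$$R_K(\pi)=\tilde O\Big(\frac{T_\star}\theta+\theta D^pK+\frac{SA}\eta+\frac1\lambda+(\eta+\lambda)D^2K+(\theta+\lambda T_\star)M+S^2ADT_{\max}^3\Big).$$

*Proof.* Let $\zeta=\lambda/32$ under full information and $\zeta=\beta/Z$ under bandit feedback. We drop $k$ when discussing a single episode.

**Step 1: the learner.** A run without a probe ends either at $g$, where $U=0$, or at a node where $U=c_f$. At most $SAN_0$ runs contain a probe. By Lemma 9, the learner's total cost is at most
$$\sum_k\big(C_k+\kappa^{J}U_k(v_{J+1})\big)+O(c_fSAN_0).\tag{7}$$

Summing the equalities of Lemma 3(b) along the run with weights $\kappa^{t-1}$ gives
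$$\langle n,m\rangle=U(v_1)-\kappa^JU(v_{J+1})+\sum_z\xi(z).$$
Since $C^2\le C+2\sum_t(t-1)c(z_t)$, we also have $\langle n,c\rangle\ge C+\frac\lambda2(C^2-C)$. By the definitions of $f$ and $Y$, these yield
$$C+\kappa^JU(v_{J+1})-U(v_1)\le f+\theta\langle n,G^2\rangle+\sum_zY(z)+\langle r,c^2-\nu^2\rangle-\tfrac\lambda2(C^2-C).\tag{8}$$

To bound $\sum_kf_k$, apply Lemma 13(i) to $\zeta f_k$, then Lemma 2 to $\hat P$, and then Lemma 3(c) with $\mu'=\mu-\theta G^2\in[-2\alpha,2]$. The result is
$$\sum_kf_k\le\sum_k\langle y_k,G_k-\theta G_k^2\rangle+\zeta\sum_kf_k^2+\frac\iota\zeta+96L^2c_f\Lambda+3.\tag{9}$$

Since $\beta|Y|\le\frac1{10}$ and $\eta B\le\frac14$, we have $\eta|w|\le\frac12$ and $\eta w^2\le\beta Y^2+B$. Thus
$$Y\le w-\eta w^2+2\beta Y^2+2B .$$
The inequality $1-x\le\ln(1/x)$ and telescoping give $\sum_kB_k(z)\le(1+\ln(2ZLK))/(4\eta)\le\iota/\eta$.

Define
$$\begin{aligned}\Omega&=\sum_k\sum_z\big(y_k(G_k-\theta G_k^2)+w_k-\eta w_k^2\big)(z),\\ \mathcal E&=\theta\langle n,G^2\rangle+\zeta f^2+2\beta\sum_zY(z)^2+\langle r,c^2-\nu^2\rangle-\tfrac\lambda2(C^2-C).\end{aligned}$$
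Combining (7), (8), (9), and the bound on $Y$,
$$\text{total cost}\le\sum_kU_k(v_1)+\Omega+\sum_k\mathcal E_k+\tilde O\Big(\frac1\zeta+\frac{SA}\eta+S^2ADT_{\max}^3\Big).\tag{10}$$

**Step 2: the comparator.** Execute $\pi$ with the counter until it reaches $g$, reaches layer $H+1$, or completes $L$ steps. It does not stop at unknown states. Let $q^\star(z)$ be its expected dilated visit count. In this step, inner products range over all $Z$ pairs, and $e_k=0$ on pairs that are not open. Note that the entries of $q^\star$ sum to at most $2T_\star$.

From any state, the counter advances before $\pi$ reaches $g$ with probability at most $(1-\gamma)T_{\max}=\frac12$. With (4), the execution therefore ends outside $g$ with probability at most $2^{1-\iota}$.

For every pair $z$ at a node $v$,
$$e_k(z)\le c_k(z)+\kappa P_zU_k-U_k(v).$$
This follows from Lemma 3(b) if $z$ is open, and from (5) otherwise. Multiplying by $q^\star(z)$ and telescoping along the execution gives
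$$\langle q^\star,e_k\rangle\le\langle q^\star,c_k\rangle-U_k(v_1)+4c_f2^{-\iota}.$$

For $t\le L$ we have $\kappa^{t-1}\le1+2\lambda t$. Along a complete trajectory $(s_t,a_t)$ of $\pi$, with $c_k$ held fixed, $\mathbb E\sum_tt\,c_k(s_t,a_t)=\mathbb E\sum_tV^{\pi,c_k}(s_t)$. Summed over $k$, this is at most $T_\star M$. Hence
$$\sum_k\big(U_k(v_1)+\langle q^\star,e_k\rangle\big)\le\sum_kV^{\pi,c_k}(s_{\rm init})+2\lambda T_\star M+1.\tag{11}$$

**Step 3: mirror descent.** Let $y^\star(z)=\max\{q^\star(z),\frac1{ZK}\}$, which lies in $[\frac1{ZK},2L]$. Apply Lemma 14 to each pair over the episodes in which it is open, and then apply Lemma 11. This gives
$$\Omega\le\sum_k\langle y^\star,e_k\rangle+\sum_{\text{all }z}D_\psi\big(y^\star(z),T_\star/Z\big)\le\sum_k\langle q^\star,e_k\rangle+O\Big(c_f+\frac{T_\star\iota}\theta+\frac{Z\iota}\eta\Big).\tag{12}$$
The last step uses $|e_k|\le6c_f$, $\sum_{\text{all }z}y^\star(z)\le3T_\star$, and $|\ln(Zy^\star(z)/T_\star)|\le\iota$.

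**Step 4: second-order terms.** Let $\Xi=\sum_zn(z)^2(c(z)-\nu(z))^2$, which is zero under full information. We have $\langle n,c\rangle\le2C$, so Cauchy–Schwarz gives $\langle n,\nu\rangle\le2C+\sqrt{Z\Xi}$. Using (3) and $\alpha L=c_f$,
$$\begin{aligned}
\theta\langle n,G^2\rangle&\le3\theta\langle n,\nu^2\rangle+3\theta\big(c_f+\langle n,m^2\rangle\big),\\
\zeta f^2&\le16\zeta C^2+4\zeta Z\,\Xi+4\zeta\big(16c_f^2+\langle n,m\rangle^2\big),\\
2\beta\textstyle\sum_zY(z)^2&\le24\beta\,\Xi+6\beta\big(4c_f^2+\textstyle\sum_z\xi(z)^2\big),\\
\langle r,c^2-\nu^2\rangle&\le6\theta C-3\theta\langle n,\nu^2\rangle+\mathbb 1\{\text{bandit}\}\big(224\beta C^2-28\beta\,\Xi\big).
\end{aligned}$$
The last line uses $c^2-\nu^2\le2c^2-(c-\nu)^2$ and $\sum_zn(z)^2c(z)^2\le4C^2$.

Add the four lines. The terms in $\langle n,\nu^2\rangle$ cancel, and the terms in $\Xi$ cancel or vanish. Under either feedback, the coefficient of $C^2$ is at most $\lambda/2$. Therefore
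$$\mathcal E\le(6\theta+\tfrac\lambda2)C+O\big(\theta c_f+(\zeta+\beta)c_f^2+\mathcal V\big),$$
where
$$\mathcal V=\theta\langle n,m^2\rangle+(\zeta+\beta)\Big(\langle n,m\rangle^2+\sum_z\xi(z)^2\Big).$$
By (3), $0\le\mathcal V_k=O(Lc_f)$. Lemmas 13(ii) and 12 then give
$$\sum_k\mathcal V_k=O\big(\theta c_f^pK+(\zeta+\beta)c_f^2K+Lc_f\iota\big).$$

Finally, $\sum_kC_k\le R_K(\pi)+M$ and $6\theta+\frac\lambda2\le\frac12$. Insert these bounds, (11), and (12) into (10), and solve for $R_K(\pi)$. The claim follows because $\zeta\le\lambda$ and $1/\zeta\le32/\lambda+Z/\eta$. ∎

### C.2 Proofs of Theorems 4 and 5

Comparing $\pi^\star$ with the fastest policy shows that $M\le DK$. Since $D\le T_\star$, Theorem 10 gives
$$R_K=\tilde O\Big(\Big[\frac{T_\star}\theta+\theta D^pK\Big]+\Big[\frac{SA}\eta+\eta D^2K\Big]+\Big[\frac1\lambda+\lambda DT_\star K\Big]+S^2ADT_{\max}^3\Big).$$
The caps at $\eta_0$ contribute $O((T_\star+SA)/\eta_0)=\tilde O(S^3A^2DT_{\max}^3)$. Apart from this, the first bracket is $O(\sqrt{D^pT_\star K})$. Under full information, the other two are $O(D\sqrt{SAK})$ and $O(\sqrt{DT_\star K})$. Under bandit feedback, $\lambda=7680\iota\eta$, and both are $\tilde O(\sqrt{SADT_\star K})$. Take $p=1$ for Theorem 4 and $p=2$ for Theorem 5. ∎

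### C.3 Extra Lemmas for Section 4

**Lemma 11.** On the good event, every pair $z$ satisfies $\sum_k\ell_k(z)\le\sum_ke_k(z)$, where the sums run over the episodes in which $z$ is open.

*Proof.* Fix a pair $z$ that is open in some episode. Let $\rho=\max_k1/y_k$ over those episodes. By the definitions,
$$\ell-e=\frac{Y-\mathbb E_kY-\beta Y^2}y+\frac{\mathbb E_kY-y(c+d-\mu)}y-\frac By .$$
The quantity $4\eta B/y$ is the increase in the running maximum of $1/y$, so $\sum_kB_k/y_k=\rho/(4\eta)$. It suffices to show that each of the first two terms sums to at most $\rho/(8\eta)$.

*First term.* For each $\bar\rho$ in the dyadic grid from Lemma 2, apply Lemma 13(i) to $\frac{\beta Y_k}{\bar\rho y_k}\mathbb 1\{z\text{ is open},\ 1/y_k\le\bar\rho\}$. Taking $\bar\rho\in[\rho,2\rho)$ gives
$$\sum_k\frac{Y_k-\mathbb E_kY_k}{y_k}\le\beta\sum_k\frac{Y_k^2}{y_k}+\frac{2\rho\iota}\beta,$$
and $2\rho\iota/\beta=\rho/(8\eta)$.

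*Second term.* Since $\mathbb E_kY=\mathbb E_kF+q(d-\tilde d)$,
$$\mathbb E_kY-y(c+d-\mu)=(\mathbb E_kF-\tilde{\mathbb E}F)+(q-u)(d-\tilde d)+\big[(u-y)(c+d-\mu)-(\tilde{\mathbb E}r)(c^2-\nu^2)\big].$$
The bracket is the sum of $(u-y)d-\alpha|u-y|$ and $(u-y)(c-\nu)-(\tilde{\mathbb E}r)(c^2-\nu^2)$. The former is nonpositive by Lemma 8, and the latter by the choice of $\nu$.

To bound the product $(q-u)(d-\tilde d)$, let $\mathrm{Hel}$ refer to the local estimate. For a function $X$ of the run with $|X|\le jn$, Cauchy–Schwarz and $n\le2L$ give
$$|\mathbb E_kX-\tilde{\mathbb E}X|\le\mathrm{Hel}\sqrt{2(\mathbb E_kX^2+\tilde{\mathbb E}X^2)}\le2j\,\mathrm{Hel}\sqrt{L(q+u)} .$$
With $X=n$ and $j=1$, the left side is $|q-u|$. With
$$X=\sum_{t\le J}\kappa^t\mathbb 1\{z_t=z\}\big(U(v_{t+1})-\tfrac12(P_z+\tilde P_z)U\big)$$
and $j=4c_f$, it is $\frac12(q+u)|d-\tilde d|$. Multiplying the two bounds yields $|(q-u)(d-\tilde d)|\le32Lc_f\mathrm{Hel}^2$, which also holds trivially if $q+u=0$.

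Thus, with $\varphi=F/(64Lc_f)$, the second term is at most
$$\frac{64Lc_f}y\Big(\mathbb E_k\varphi-\tilde{\mathbb E}\varphi+\tfrac12\mathrm{Hel}^2\Big).$$
By Lemma 2, it sums to at most $64Lc_f\Lambda\rho=\rho/(8\eta_0)\le\rho/(8\eta)$. ∎

**Lemma 12.** If $|d_k|\le\alpha$ on open pairs, then
$$\mathbb E_k\langle n_k,m_k\rangle^2+\mathbb E_k\sum_z\xi_k(z)^2=O(c_f^2),\qquad \mathbb E_k\langle n_k,m_k^2\rangle=O(c_f^p).$$

*Proof.* Let $b_t$ be the block chosen at step $t$. For $t\le J$ define
$$\sigma_t=\kappa^{t-1}(m(b_t)+2\alpha)\in[0,6],\qquad \varepsilon'_t=\kappa^t(P_{z_t}-P_{b_t})U,\qquad \varepsilon''_t=\kappa^t(U(v_{t+1})-P_{z_t}U),$$
and let all three be zero for $t>J$. The sequence $\varepsilon'_1,\varepsilon''_1,\varepsilon'_2,\dots$ consists of martingale differences. By Lemma 3(b), for $t\le J$,
$$\sigma_t=\kappa^{t-1}U(v_t)-\kappa^tU(v_{t+1})+\varepsilon'_t+\varepsilon''_t+\kappa^{t-1}(d(b_t)+2\alpha).$$
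Hence, for every $i$,
$$\Big|\sum_{t\ge i}(\sigma_t-\varepsilon'_t-\varepsilon''_t)\Big|\le4c_f+6L\alpha=10c_f.\tag{13}$$

Given the history up to the choice of $b_i$, the mean of $\sum_{t\ge i}\sigma_t$ is therefore at most $10c_f$. It follows that $\mathbb E_k\sum_t\sigma_t\le10c_f$ and
$$\mathbb E_k\Big(\sum_t\sigma_t\Big)^2\le2\,\mathbb E_k\sum_i\sigma_i\sum_{t\ge i}\sigma_t\le200c_f^2 .$$
By (13) and orthogonality of martingale differences, $\mathbb E_k\sum_t\big((\varepsilon'_t)^2+(\varepsilon''_t)^2\big)=O(c_f^2)$.

Now observe that
$$\xi(z)=\sum_t\mathbb 1\{z_t=z\}\varepsilon''_t+n(z)d(z),\qquad |\kappa^{t-1}m(z_t)-\sigma_t+\varepsilon'_t|\le8\alpha .$$
With orthogonality and $L\alpha=c_f$, these give the first claim. They also give
$$\langle n,m^2\rangle\le\sum_{t\le J}\big(\kappa^{t-1}m(z_t)\big)^2\le18\sum_t\sigma_t+3\sum_t(\varepsilon'_t)^2+192L\alpha^2 .$$
The mean of the right side is $O(c_f^2)$. With full planning, $\varepsilon'_t=0$, and the mean is $O(c_f)$. ∎

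## Appendix D: Omitted Details for Section 5

**Proof of Theorem 7.** For each $s$, the variables $X_k(s)=V^{\pi^\star,c_k}(s)\in[0,T_{\max}]$ are i.i.d. with mean $V^{\pi^\star,c}(s)\le D$. Lemma 13(ii) and a union bound over states give $M\le2DK+4T_{\max}\iota$.

We also have $X_k(s_{\rm init})\le T_\star$. Apply Lemma 13(i) to $\epsilon X_k(s_{\rm init})$ with $\epsilon=\min\{\frac1{2T_\star},\frac1{\sqrt{DT_\star K}}\}$. This gives
$$R_K-R_K(\pi^\star)\le\epsilon T_\star M+\frac\iota\epsilon=\tilde O\big(\sqrt{DT_\star K}+T_{\max}\big).$$
These events fail with total probability at most $(S+1)e^{-\iota}\le\delta$. Theorem 10 and the calculation in Appendix C.2 finish the proof. ∎

## Appendix E: Auxiliary Lemmas

**Lemma 13.** Let $X_1,\dots,X_K$ be adapted to a filtration, with conditional means $\bar X_k$ given the past. Each statement holds with probability at least $1-e^{-\iota}$.

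(i) If $|X_k|\le\frac12$, then $\sum_k(X_k-\bar X_k)\le\sum_kX_k^2+\iota$.

(ii) If $0\le X_k\le j$, then $\sum_kX_k\le2\sum_k\bar X_k+4j\iota$.

*Proof.* Since $e^{x-x^2}\le1+x$ for $x\ge-\frac12$, the conditional mean of $\exp(X_k-X_k^2-\bar X_k)$ is at most one. Markov's inequality for the product proves (i). For (ii), apply (i) to $X_k/(2j)$. ∎

**Lemma 14.** Consider the update of Algorithm 1 for one pair, with losses $\ell_k=G_k+w_k/y_k$ satisfying $\theta|G_k|\le1$ and $\eta|w_k|\le\frac12$. For every $y^\star\in[\frac1{ZK},2L]$,
$$\sum_k\big(y_k(G_k-\theta G_k^2)+w_k-\eta w_k^2\big)\le y^\star\sum_k\ell_k+D_\psi(y^\star,y_1).$$

*Proof.* The optimality condition for $y_{k+1}$ gives
$$(y_k-y^\star)\ell_k\le D_\psi(y^\star,y_k)-D_\psi(y^\star,y_{k+1})+\sup_{y>0}\{(y_k-y)\ell_k-D_\psi(y,y_k)\}.$$
Pair $G_k$ with the entropy and $w_k/y_k$ with the log-barrier, and maximize the two parts separately. The supremum is at most
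$$\frac{y_k}\theta\big(e^{-\theta G_k}-1+\theta G_k\big)+\frac{\eta w_k-\ln(1+\eta w_k)}\eta\le\theta y_kG_k^2+\eta w_k^2 .$$
Summing over $k$ completes the proof. ∎

**Lemma 15** (Weissman et al., 2003). If $\bar Q$ is the empirical law of $N$ i.i.d. samples from a distribution $Q$ on $S+1$ points, then $\Pr(\|\bar Q-Q\|_1\ge\epsilon)\le2^{S+1}e^{-N\epsilon^2/2}$. In particular, for $N\ge N_0$ and $\epsilon=\frac1{8L}$, this probability is at most $2^{-\iota}$.
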